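# Ordinal Bayesian Incentive Compatibility in Random Assignment with Submodular Constraints on Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal efficiency and fairness in random assignment are in general incompatible with strategy-proofness. We ask whether they are compatible with ordinal Bayesian incentive compatibility (OBIC), which makes truth-telling a Bayesian equilibrium for all additive utilities consistent with the agents' rankings. Earlier positive answers assume a prior that treats all goods alike. For strict rankings and a supply constrained by a polymatroid we prove the following.

1. Suppose that rankings are independent and identically distributed (i.i.d.) and that demand upper bounds do not bind. For every polymatroid, every number of agents and every prior, some anonymous OBIC mechanism is interim envy-free, ordinally efficient at every profile, and interim ordinally efficient among all mechanisms, truthful or not.
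2. Neither identical distribution nor the assumption on demands can be dropped. In particular, there are a matroid and an open set of i.i.d. priors for five unit-demand agents under which no OBIC mechanism treats equals equally and is interim ordinally efficient.
3. For $n$ unit-demand agents and a matroid of rank $n$, a single mechanism treats equals equally and is OBIC under all i.i.d. priors. It is ordinally efficient whenever some ranking is reported exactly once or all reported rankings are equally frequent. For four agents this covers every profile.

**Key words and phrases:** Random assignment, probabilistic serial mechanism, ordinal Bayesian incentive compatibility, interim efficiency, polymatroids

## 1 INTRODUCTION

A planner who allocates indivisible goods by lottery, using rankings and no money, would like the outcome to be efficient and fair and the reports to be truthful. Bogomolnaia and Moulin [5] attained the first two goals with the probabilistic serial (PS) mechanism, and proved that strategy-proofness cannot be added when there are four or more agents. Fujishige, Sano, and Zhan [13] extended PS to supplies constrained by a polymatroid. Efficiency and envy-freeness survive this extension. The incentive guarantee that they obtain for multi-unit demands is much weaker: if no good is shared out to exactly one agent, then no misreport stochastically dominates the truth.

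In this paper we ask that the truth stochastically dominate *every* misreport, in expectation over the rankings of the other agents. This is ordinal Bayesian incentive compatibility (OBIC) [11]. Dasgupta and Mishra [10] proved that the ordinary PS mechanism is OBIC under the uniform prior, and left the case of a general prior open. Their argument rests on symmetry among goods, which is lost as soon as some goods are more popular or more plentiful than others.

We show that no symmetry among goods is needed. Our results are as follows.

1. **Existence (Theorem 5.1).** Let rankings be i.i.d. and let demand upper bounds be non-binding, as in fair division with additive utilities. For every polymatroid and every prior there is an anonymous mechanism that is OBIC, interim envy-free and interim ordinally efficient. Efficiency is measured against all feasible mechanisms, including those that ignore incentives. The mechanism depends on the prior, and is ordinally efficient at every profile.
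2. **Limits (Theorems 6.1 and 6.2).** Existence can fail when the agents have different priors. It can also fail under unit demands and an i.i.d. prior, even with fairness weakened to equal treatment of equals. The latter is a Bayesian counterpart, for matroidal supplies, of the impossibility theorem in [5].
3. **A prior-free mechanism (Theorem 7.1).** For $n$ unit-demand agents and a matroid of rank $n$, one mechanism treats equals equally and is OBIC under every i.i.d. prior. It is ordinally efficient whenever some ranking is reported exactly once or all reported rankings are equally frequent. For $n=4$ this answers the question of [10] for every prior, and shows that an impossibility statement in [10] needs a further hypothesis.

The first result is the main one. Its mechanism lets each ranking claim goods according to a timetable, and a fixed-point argument chooses the timetables so that every ranking receives its best point of one common menu.

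Section 2 illustrates this idea. Section 3 collects the tools, and Section 4 gives the model and related work. We prove the existence theorem in Section 5 and the impossibility theorems in Section 6. Section 7 constructs the prior-free mechanism, and Section 8 lists what remains open.

## 2 MOTIVATION AND EXAMPLES

Under PS an agent spends time on her favorite good even when nobody competes for it. She may therefore gain by eating a contested good first.

*Example 2.1.* There are two agents and one unit of each of the goods $a,b,c$. Each agent independently has one of the rankings
$$A: a\succ b\succ c,\qquad B: b\succ c\succ a,$$
with probability $1/2$ each. Under PS, report $A$ receives $(\frac12,\frac12,\frac12)$ against $A$ and $(1,0,\frac12)$ against $B$. Report $b\succ a\succ c$ receives $(0,1,\frac12)$ and $(1,\frac12,0)$. This misreport raises the expected amount of $\{a,b\}$ from $1$ to $5/4$, so PS is not OBIC.

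*Example 2.2.* In the same market, let the two rankings claim goods at the following times.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $A$ | $1/4$ | $5/8$ | $5/4$ |
| $B$ | $3/2$ | $5/8$ | $5/4$ |

Each good goes to its earliest claimant. Equal reports share equally, and $A$ wins a tie against $B$ with probability $1/4$. The expected allocations of $A$ and $B$ are $(\frac34,\frac38,\frac38)$ and $(\frac14,\frac58,\frac58)$.

For either ranking, the expected amount of each initial segment $U$ equals
$$f(U)=\min_{t\ge0}\ \bigl\{t+\text{expected number of goods in $U$ not claimed by the opponent by time $t$}\bigr\}.$$
For instance, $f(\{a,b\})=\frac58+\frac12=\frac98$. The formula depends on the set $U$ and not on the order within it. Thus the report $b\succ a\succ c$ should also receive $9/8$ from $\{a,b\}$, which removes the gain in Example 2.1.

We will show that claim times with this property can always be chosen for all rankings at once.

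## 3 DEFINITIONS AND PRELIMINARIES

Let $E$ be a finite set with $|E|=m\ge1$. For $x\in\mathbb R^E$ and $X\subseteq E$, write $x(X)=\sum_{e\in X}x(e)$.

A *polymatroid* $(E,\rho)$ is given by a nondecreasing submodular function $\rho$ on $2^E$ with $\rho(\emptyset)=0$. Throughout, $\rho$ is integer-valued and $\rho(E)>0$. Its *base polyhedron* is
$$B(\rho)=\{x\in\mathbb R^E_{\ge0}\mid x(X)\le\rho(X)\ (\forall X\subseteq E),\ x(E)=\rho(E)\}.$$
The polymatroid is a *matroid* if $\rho(\{e\})\le1$ for all $e$. We put $\mathrm{cl}(X)=\{e\mid\rho(X\cup\{e\})=\rho(X)\}$.

We use three standard facts.

- **Greedy bases** (see [12]). For any ordering $e_1,\dots,e_m$ of $E$, the vector with entries $\rho(\{e_1,\dots,e_k\})-\rho(\{e_1,\dots,e_{k-1}\})$ belongs to $B(\rho)$.
- **Kakutani's theorem** [16]. A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.
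- **Positive weights** [2]. A point of a polytope that is maximal in the coordinatewise order maximizes, over the polytope, a linear function with strictly positive coefficients.

LEMMA 3.1. *Let $P_1,\dots,P_n\in\mathbb R^E_{\ge0}$ satisfy $\sum_iP_i\in B(\rho)$. Every tuple $(X_1,\dots,X_n)$ of subsets of $E$ satisfies*
$$\sum_iP_i(X_i)\le\rho\Bigl(\bigcup_iX_i\Bigr).\tag{1}$$
*Call the tuple tight if equality holds. Tight tuples are closed under componentwise union and intersection.*

(Proof) Inequality (1) follows from nonnegativity and the definition of $B(\rho)$. Let $(X_i)$ and $(Y_i)$ be tight. Submodularity and monotonicity give
$$\sum_iP_i(X_i\cup Y_i)+\sum_iP_i(X_i\cap Y_i)=\rho\Bigl(\bigcup_iX_i\Bigr)+\rho\Bigl(\bigcup_iY_i\Bigr)\ge\rho\Bigl(\bigcup_i(X_i\cup Y_i)\Bigr)+\rho\Bigl(\bigcup_i(X_i\cap Y_i)\Bigr).$$
By (1), both new tuples are tight. □

## 4 DESCRIPTION OF THE BAYESIAN ASSIGNMENT PROBLEM

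### 4.1 Model description

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of agents and $E$ the set of types of goods. The agents have a common integer demand upper bound $\bar d$ with $n\bar d\ge\rho(E)$. The set of *expected allocations* is
$$\mathcal P=\Bigl\{P\in\mathbb R_{\ge0}^{N\times E}\ \Big|\ P_i(E)\le\bar d\ (\forall i\in N),\ \sum_iP_i\in B(\rho)\Bigr\},$$
where $P_i$ is row $i$. Every point of $\mathcal P$ is the expectation of a lottery over integral points of $\mathcal P$ [13, Corollary 4.2]. Demands are *non-binding* if $\bar d\ge\rho(E)$, and are *unit demands* if $\bar d=1$.

Let $\mathcal R$ be the set of strict rankings of $E$. The *upper sets* of a ranking $L:e_1\succ\dots\succ e_m$ are $U^L_k=\{e_1,\dots,e_k\}$ for $0\le k\le m$. We write $x\succeq_Ly$ if $x(U)\ge y(U)$ for every upper set $U$ of $L$.

An allocation $P$ is *ordinally efficient* at a profile $\mathcal L=(L^i\mid i\in N)$ if no $Q\in\mathcal P\setminus\{P\}$ satisfies $Q_i\succeq_{L^i}P_i$ for all $i$.

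A *mechanism* is a map $M:\mathcal R^N\to\mathcal P$. The mechanisms form a polytope. A mechanism is *anonymous* if permuting the reports permutes the rows in the same way. It *treats equals equally* if equal reports in a profile receive equal rows.

### 4.2 Priors and interim properties

The rankings are independent, and that of agent $i$ has distribution $\pi_i$. When all $\pi_i$ equal $\pi$, we speak of the *i.i.d. prior* $\pi$. The *interim allocation* of agent $i$ who reports $L$ is
$$x^i_L=\mathbf E\,[M_i(L,\mathcal L_{-i})].$$
For an anonymous mechanism and an i.i.d. prior we omit the superscript. A mechanism $M$ is

- *OBIC* if $x^i_L\succeq_Lx^i_{L'}$ for all $i$ and all $L,L'\in\mathcal R$;
- *interim envy-free* if $x^i_L\succeq_L\mathbf E\,[M_j(L,\mathcal L_{-i})]$ for all $i,j$ and all $L\in\mathcal R$;
- *interim ordinally efficient* if no mechanism has interim allocations $y^i_L$ such that $y^i_L\succeq_Lx^i_L$ for all pairs $(i,L)$ with $\pi_i(L)>0$, and $y^i_L\ne x^i_L$ for at least one such pair.

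Equivalently, OBIC says that each agent $i$ has a set function $f$, her *menu*, such that
$$x^i_L(U)\le f(U)\quad(\forall L\in\mathcal R,\ \forall U\subseteq E),\quad\text{with equality if $U$ is an upper set of $L$.}\tag{2}$$

Under full support, interim ordinal efficiency implies ordinal efficiency at every profile. It also excludes mutually beneficial trades across profiles.

### 4.3 Brief historical remarks

(a) The closest work is [10], described in Section 1. Gkatzelis, Psomas, Tan, and Verma [14] obtain Bayesian incentive compatibility, ordinal efficiency and envy-freeness up to one good for additive utilities, under a neutrality assumption on the priors. In deterministic voting, OBIC and unanimity force dictatorship for generic independent priors [20].

(b) With multi-unit demands, ordinal efficiency and envy-freeness conflict even with weak strategy-proofness [18]. Positive results are known in large markets [4, 7, 19]. For unit demands and polymatroids, Nguyen [22] shows that truth-telling is dominant under PS when the marginal capacities are large relative to a given utility function. Theorem 5.1 has no condition on market size or on utility intensities.

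(c) Several ingredients of our proofs have precedents. Greedy allocation along an ordering of types comes from the theory of reduced-form auctions [1, 6]. The supply left over by competitors is the basic quantity of clinching auctions [3, 15]. Cole and Tao [9] remove envy by a fixed point over welfare weights, and positive weights are used to support ordinal efficiency in [21]. The last step in the proof of Theorem 6.2 is in the spirit of the nonexistence result for partition matroids in [17]. Using the reports of others in place of randomization, as in Section 7, is the idea behind purification results such as [8].

## 5 FINDING AN EFFICIENT, FAIR, AND INCENTIVE COMPATIBLE MECHANISM

THEOREM 5.1. *Suppose that demands are non-binding. For every polymatroid $(E,\rho)$, every $n\ge2$ and every i.i.d. prior $\pi$, there is an anonymous mechanism with the following properties.*

- *(a) It is OBIC.*
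- *(b) It is interim ordinally efficient, and ordinally efficient at every profile.*
- *(c) It is interim envy-free. Moreover, $x_L(U)\ge\rho(U)/n$ for every ranking $L$ and every upper set $U$ of $L$, with equality for $U=E$.*

We keep the assumptions of the theorem throughout this section.

### 5.1 Schedules and menus

A *cut* $Z=(Z_L\mid L\in\mathcal R)$ selects an upper set $Z_L$ of each ranking $L$. It is *tight for $M$* if
$$\sum_iM_i(\mathcal L)(Z_{L^i})=\rho\Bigl(\bigcup_iZ_{L^i}\Bigr)\qquad(\forall\mathcal L\in\mathcal R^N).\tag{3}$$

Put $T=\rho(E)+1$. A *schedule* $\delta$ gives each ranking $L$ nonnegative numbers $\delta_{L,0},\dots,\delta_{L,m}$ with sum $T$. The set $\Delta$ of schedules is a product of simplices. Ranking $L$ *claims* its $k$th good at time $\delta_{L,0}+\dots+\delta_{L,k-1}$.

For $0\le t<T$, let $Z^t_L$ be the set of goods that $L$ claims at or before time $t$. Then $Z^t$ is a cut, and
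$$Z^t_L=U^L_k\ \Longrightarrow\ \delta_{L,k}>0.\tag{4}$$
Let $\mathcal M(\delta)$ be the set of anonymous mechanisms for which all the cuts $Z^t$ $(0\le t<T)$ are tight.

LEMMA 5.2. *The sets $\mathcal M(\delta)$ are nonempty and convex, and the correspondence $\delta\mapsto\mathcal M(\delta)$ has a closed graph.*

(Proof) Given a profile, order the pairs $(i,e)$ by claim time. Break ties by a uniformly random order of the agents, and then by the agent's own ranking. Give pair $(i,e)$ the amount $\rho(W\cup\{e\})-\rho(W)$, where $W$ is the set of goods in earlier pairs.

The column sums form a greedy base, and the demand bounds hold because $\bar d\ge\rho(E)$. The pairs claimed by time $t$ form an initial segment of the order, so (3) follows by telescoping. Taking expectations gives a member of $\mathcal M(\delta)$. Convexity holds because the defining conditions are linear.

Now let $\delta^\nu\to\delta$ and $M^\nu\to M$ with $M^\nu\in\mathcal M(\delta^\nu)$. Given $t<T$, choose $t'\in(t,T)$ such that $\delta$ has no claim time in $(t,t']$. For large $\nu$, the cut of $\delta^\nu$ at $t'$ is the cut of $\delta$ at $t$. This cut is tight for $M^\nu$, and hence for $M$. □

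For a cut $Z$, let $W_Z=Z_{L^2}\cup\dots\cup Z_{L^n}$, where $L^2,\dots,L^n$ are drawn independently from $\pi$. The expected supply of $U$ left over by these $n-1$ agents is
$$G_Z(U)=\mathbf E\,[\rho(U\cup W_Z)-\rho(W_Z)].$$
Write $G_t=G_{Z^t}$, and define
$$f_\delta(U)=\min_{0\le t<T}\ \{t+G_t(U)\}\qquad(U\subseteq E).\tag{5}$$
Note that $f_\delta(\emptyset)=0$.

LEMMA 5.3. *The minimum in (5) is attained, and $f_\delta(U)$ is continuous in $\delta$.*

(Proof) For a cut $Z$, let $\tau(Z)$ be the latest time at which some ranking $L$ claims a good of $Z_L$. Put $\tau(Z)=0$ if all $Z_L$ are empty. The quantity
$$h=\min_Z\{\tau(Z)+G_Z(U)\}$$
is a minimum of finitely many continuous functions of $\delta$. Since $\tau(Z^t)\le t$, we have $h\le t+G_t(U)$ for all $t$.

Let $Z$ attain $h$, and put $t=\tau(Z)$. Comparison with the empty cut gives $t\le\rho(U)<T$. We have $Z_L\subseteq Z^t_L$ for all $L$, so submodularity gives $G_t(U)\le G_Z(U)$. Hence $t+G_t(U)=h$. □

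LEMMA 5.4. *Let $M\in\mathcal M(\delta)$. For all $L\in\mathcal R$, $U\subseteq E$ and $0\le t<T$,*
$$x_L(U)-x_L(Z^t_L)\le G_t(U)-G_t(Z^t_L).\tag{6}$$
*Suppose that equality holds and that $\pi$ has full support. Then at every profile with $L^i=L$, the tuple having $U$ in position $i$ and $Z^t_{L^j}$ in each position $j\ne i$ is tight.*

(Proof) By anonymity take $i=1$. Let $P=M(L,\mathcal L_{-1})$ and $W=\bigcup_{j\ge2}Z^t_{L^j}$. By (1) and (3),
$$P_1(U)+\sum_{j\ge2}P_j(Z^t_{L^j})\le\rho(U\cup W),\qquad P_1(Z^t_L)+\sum_{j\ge2}P_j(Z^t_{L^j})=\rho(Z^t_L\cup W).$$
Subtracting and taking expectations gives (6). Under full support, equality in (6) forces equality in the first relation for every $\mathcal L_{-1}$. □

### 5.2 Incentive compatibility

Call a pair $(\delta,M)$ *balanced* if $M\in\mathcal M(\delta)$ and (2) holds with $f=f_\delta$. The mechanism of a balanced pair is OBIC.

LEMMA 5.5. *A balanced pair exists.*

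(Proof) For a schedule $\delta$ and an anonymous mechanism $M$, define the excess
$$D_L(U)=x_L(U)-f_\delta(U).$$
By Lemma 5.3 it is continuous in $(\delta,M)$. Let $\Gamma(\delta,M)$ be the set of $\delta'\in\Delta$ that minimize
$$\sum_{L\in\mathcal R}\sum_{k=0}^m\delta'_{L,k}\,D_L(U^L_k).$$
The correspondence $\Gamma$ has nonempty convex values and a closed graph. By Lemma 5.2 and Kakutani's theorem, the correspondence $(\delta,M)\mapsto\Gamma(\delta,M)\times\mathcal M(\delta)$ has a fixed point $(\delta,M)$.

Fix $L$, and let $\mu=\min_kD_L(U^L_k)$. Since $\delta\in\Gamma(\delta,M)$, we have $\delta_{L,k}>0$ only if $D_L(U^L_k)=\mu$. By (4),
$$D_L(Z^t_L)=\mu\qquad(0\le t<T).$$

Take any $U\subseteq E$, and let $t$ attain the minimum in (5) for $U$. Since $f_\delta(Z^t_L)\le t+G_t(Z^t_L)$, Lemma 5.4 gives
$$x_L(U)-x_L(Z^t_L)\ \le\ G_t(U)-G_t(Z^t_L)\ \le\ f_\delta(U)-f_\delta(Z^t_L).\tag{7}$$
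Thus $D_L(U)\le\mu$ for every $U\subseteq E$. By the definition of $\mu$, equality holds for every upper set of $L$. The empty set is an upper set with excess zero, so $\mu=0$. This proves (2). □

### 5.3 Ordinal efficiency

Membership in $\mathcal M(\delta)$ does not imply efficiency, because many claims may be simultaneous. We show that balance produces enough additional tight cuts.

Call $M$ *separated* if, for every ranking $L$ and every upper set $U$ of $L$, some cut $Z$ with $Z_L=U$ is tight for $M$.

LEMMA 5.6. *If $\pi$ has full support and $(\delta,M)$ is balanced, then $M$ is separated.*

(Proof) Let $U$ be an upper set of $L$, and let $t$ attain (5) for $U$. By balance the two ends of (7) are equal, so equality holds in (6). Let $Z$ be the cut obtained from $Z^t$ by replacing $Z^t_L$ with $U$.

At a profile where nobody reports $L$, equation (3) for $Z$ is the same as for $Z^t$. At any other profile, Lemma 5.4 gives one tight tuple for each agent who reports $L$. The upper sets $U$ and $Z^t_L$ are nested. Take the componentwise union of these tuples if $U\supseteq Z^t_L$, and their intersection otherwise. The result is $(Z_{L^i}\mid i\in N)$, which is tight by Lemma 3.1. □

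LEMMA 5.7. *A separated mechanism is ordinally efficient at every profile, and interim ordinally efficient under every i.i.d. prior.*

(Proof) Let $P=M(\mathcal L)$, and let $Q\in\mathcal P$ satisfy $Q_j\succeq_{L^j}P_j$ for all $j$. Given $i$ and an upper set $U$ of $L^i$, choose a tight cut $Z$ with $Z_{L^i}=U$. By (1) and (3),
$$\sum_j\bigl(Q_j(Z_{L^j})-P_j(Z_{L^j})\bigr)\le0.$$
Every term is nonnegative, so $Q_i(U)=P_i(U)$. Since $i$ and $U$ are arbitrary, $Q=P$.

Next let $y^j_L$ be the interim allocations of any mechanism. For a tight cut $Z$, the expectations of (1) and (3) give
$$\sum_j\sum_L\pi(L)\bigl(y^j_L(Z_L)-x^j_L(Z_L)\bigr)\le0.$$
If $y^j_L\succeq_Lx^j_L$ whenever $\pi(L)>0$, then every term vanishes. Varying $Z$ gives $y^j_L=x^j_L$ whenever $\pi(L)>0$. □

### 5.4 Envy-freeness

LEMMA 5.8. *The mechanism of a balanced pair has property (c) of Theorem 5.1.*

(Proof) Fix $U\subseteq E$, and let $t$ attain (5) for $U$. Draw a profile from the prior, and put
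$$V_i=Z^t_{L^i},\qquad W=\bigcup_iV_i,\qquad W_{-i}=\bigcup_{j\ne i}V_j.$$
By (3) and the inequality $x_L(Z^t_L)\le t+G_t(Z^t_L)$,
$$\mathbf E\,\rho(W)=\sum_i\mathbf E\,x_{L^i}(V_i)\le nt+\sum_i\mathbf E\,[\rho(W)-\rho(W_{-i})].$$
This lower bound on $nt$ gives
$$nf_\delta(U)=nt+\sum_i\mathbf E\,[\rho(U\cup W_{-i})-\rho(W_{-i})]\ge\mathbf E\Bigl[\sum_i\rho(U\cup W_{-i})-(n-1)\rho(W)\Bigr].\tag{8}$$

For a fixed profile, the function $h(I)=\rho(U\cup\bigcup_{i\in I}V_i)$ is submodular on $2^N$. Hence $\sum_i(h(N)-h(N\setminus\{i\}))\le h(N)-h(\emptyset)$, that is,
$$\sum_i\rho(U\cup W_{-i})\ge(n-1)\rho(U\cup W)+\rho(U).$$
With (8) this gives $f_\delta(U)\ge\rho(U)/n$. Every ranking receives the same interim total $f_\delta(E)$, so this total is $\rho(E)/n$.

Finally, let an agent report $L$, and let $U$ be an upper set of $L$. By anonymity the other $n-1$ agents have a common conditional expected allocation $y$. Feasibility gives $x_L(U)+(n-1)y(U)\le\rho(U)$. Hence $y(U)\le\rho(U)/n\le x_L(U)$. □

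(Proof of Theorem 5.1) If $\pi$ has full support, apply Lemmas 5.5–5.8.

Otherwise, take full-support priors $\pi^\nu\to\pi$ and corresponding separated mechanisms $M^\nu$. There are finitely many cuts, so we may pass to a subsequence along which $M^\nu$ converges and its family of tight cuts is constant. The limit is anonymous and separated, and Lemma 5.7 gives (b). Properties (a) and (c) consist of equations and weak inequalities that are continuous in $(\pi,M)$, so they hold in the limit. □

### 5.5 Relation to the extended PS mechanism

The mechanism can be regarded as a finite-market correction of PS. In the extended PS process of [13], each eater consumes her best unsaturated good at a constant speed. A good is *saturated* if it lies in a set whose total consumption has reached its rank.

PROPOSITION 5.9. *Fix a polymatroid $(E,\rho_0)$ and a full-support prior $\pi$. For each $n$, take a balanced pair for $n$ agents with non-binding demands and rank function $n\rho_0$. As $n\to\infty$, the vectors $\pi(L)x_L$ converge to the extended PS solution for $(E,\rho_0)$ with one eater of speed $\pi(L)$ for each $L\in\mathcal R$.*

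(Proof) Put $S^t=\bigcup_LZ^t_L$. The probability that some ranking is absent among $n-1$ agents is exponentially small. Hence, uniformly in $t$ and $U$,
$$G_t(U)=n\bigl(\rho_0(U\cup S^t)-\rho_0(S^t)\bigr)+o(1).$$
We have $f_\delta(U)\le f_\delta(E)=\rho_0(E)$, and $\rho_0$ is integer-valued. So for large $n$, a minimizer $t$ in (5) satisfies $U\subseteq\mathrm{cl}(S^t)$. Let $\theta_n(e)$ be the first time at which $e\in\mathrm{cl}(S^t)$. Then $f_\delta(U)=\max_{e\in U}\theta_n(e)+o(1)$ for nonempty $U$, and the $\theta_n$ are bounded.

Take any subsequence with $\theta_n\to\theta$. By (2), the limit of $\pi(L)x_L$ is what $L$ consumes if at each time $t$ it eats, at speed $\pi(L)$, its best good with $\theta(e)>t$. The total consumption belongs to $B(\rho_0)$, so nobody eats a saturated good in this process.

Let $s$ be a value of $\theta$, and put $C=\{e\mid\theta(e)\le s\}$. For $t$ slightly above $s$ and $n$ large, we have $\mathrm{cl}(S^t)=C$. Then (3) gives $\sum_L\pi(L)x_L(Z^t_L)=\rho_0(C)+o(1)$. Each $Z^t_L$ is an upper set contained in $C$, and in the limit process $L$ has finished eating such a set by time $s$. Hence all goods of $C$ are saturated at time $s$.

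Thus every eater always consumes her best unsaturated good. Every subsequential limit is therefore the PS solution. □

## 6 LIMITS OF THE EXISTENCE THEOREM

### 6.1 Different priors

THEOREM 6.1. *Consider two agents with non-binding demands and one unit of each of four goods. For a nonempty open set of pairs $(\pi_1,\pi_2)$ of full-support priors, no mechanism is OBIC, interim envy-free and ordinally efficient at every profile.*

(Proof) Ordinal efficiency implies the following property, since otherwise an exchange benefits both agents.

(∗) If one agent prefers $e$ to $e'$, the other prefers $e'$ to $e$, and the first receives some of $e'$, then the first receives all of $e$.

Property (∗), OBIC and interim envy-freeness are closed conditions on $(\pi_1,\pi_2,M)$. By compactness, the pairs of priors for which some mechanism satisfies them form a closed set. It suffices to find one pair outside this set. Let $\pi_1$ and $\pi_2$ be concentrated on
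$$L^1:a\succ b\succ c\succ d,\qquad L^2:d\succ b\succ c\succ a.$$

Suppose that a mechanism satisfies the three conditions, and let $f$ be the menu of agent 1. Envy-freeness gives $f(U)\ge|U|/2$ for all $U$, and likewise for agent 2. Hence $f(E)=2$. At $(L^1,L^2)$ agent 1 receives part of some good other than $a$, so (∗) gives $f(\{a\})=1$.

The report $d\succ b\succ a\succ c$ receives at least $1$ from $\{b,d\}$. If it received any of $c$, then by (∗) it would receive all of $a$, and its total would exceed $2$. Thus $f(\{a,b,d\})=2$.

Put $s=f(\{a,b\})-1$. The report $a\succ b\succ d\succ c$ receives $s$ of $b$ and $1-s$ of $d$, so (∗) forces $s=1$. Therefore agent 1 receives all of $b$ at $(L^1,L^2)$. The same argument, with the agents interchanged and with $a$ and $d$ interchanged, shows that agent 2 does too. This is a contradiction. □

### 6.2 Unit demands and matroidal supplies

THEOREM 6.2. *There is a matroid of rank five with the following property. For five agents with unit demands and a nonempty open set of full-support i.i.d. priors, no mechanism is OBIC, treats equals equally and is interim ordinally efficient.*

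(Proof) There are five machines, named $v,a,b,c,d$, and eleven goods.

- Each of the goods $v,a,b,c,d$ requires the machine of the same name.
- Each of $p_1,p_2,p_3$ requires one of the machines $v,c,d$.
- Each of $q_1,q_2,q_3$ requires one of the machines $v,a,b$.

A set of goods is independent if its members can be made on distinct machines. This defines a transversal matroid of rank five. Let $\pi^0$ give probability $1/2$ to each of two rankings
$$A:p_1\succ p_2\succ p_3\succ a\succ b\succ\cdots,\qquad B:q_1\succ q_2\succ q_3\succ c\succ d\succ\cdots.$$

**(I) Reduction to $\pi^0$.** Call $M$ *weighted* if there are vectors $u_{i,L}\in\mathbb R^E$, strictly decreasing along $L$, such that $M(\mathcal L)$ maximizes $\sum_iu_{i,L^i}\cdot P_i$ over $\mathcal P$ at every profile.

Under a full-support prior $\pi$, every interim ordinally efficient mechanism is weighted. Indeed, apply the positive-weights theorem to the coordinates $x^i_L(U)$, where $U$ ranges over the nonempty upper sets of $L$. If the coefficients are $\lambda_{i,L,U}>0$, put $u_{i,L}(e)=\sum_{U\ni e}\lambda_{i,L,U}/\pi(L)$. Then $M$ maximizes the expected total weight, and hence the total weight at each profile.

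The weighted mechanisms form a union of faces of a polytope, which is a closed set. As in Theorem 6.1, it therefore suffices to show that no weighted mechanism treats equals equally and is OBIC under $\pi^0$. Suppose that $M$ is such a mechanism.

**(II) Reduction to an anonymous mechanism.** Let $K_L$ be the greedy base of $L$. It consists of the five goods that are not in the closure of the goods ranked above them.

In a maximum-weight integral allocation, an agent who reports $L$ receives a good of $K_L$. Otherwise some good that she prefers lies outside the closure of the other four assigned goods, and she can switch to it. The same holds when we maximize with the good of another agent held fixed.

At the profile where everyone reports $L$, each agent therefore receives $1/5$ of each good in $K_L$. Small exchanges between rows $i$ and $j$ are feasible in both directions, so $u_{i,L}-u_{j,L}$ is constant on $K_L$. It follows that $M$ also maximizes the total weight when all agents use $u_L=u_{1,L}$. Averaging $M$ over all renamings of the agents preserves this property and OBIC. So we may assume that $M$ is anonymous.

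Let $f$ be its menu. A ranking that lists $U$ first and then $\mathrm{cl}(U)\setminus U$ receives nothing from the latter set. Hence
$$f(U)=f(\mathrm{cl}(U)).\tag{9}$$

**(III) Values of the menu.** Say that an agent is in *state* $j$ if exactly $j$ of the other four agents have ranking $A$. States $4,3,2,1,0$ have probabilities $\frac1{16},\frac4{16},\frac6{16},\frac4{16},\frac1{16}$. Put $y_L=16x_L$.

Suppose that $k$ agents report $A$ and $5-k$ report $B$. The first $k$ goods of $A$ and the first $5-k$ goods of $B$ form a base, so the two groups receive these goods. An agent who reports $A$ thus receives each of $a,b$ with probability $1/5$ in state 4, and $a$ with probability $1/4$ in state 3. Otherwise she receives one of $p_1,p_2,p_3$. Hence $y_A(a)=6/5$ and $y_A(b)=1/5$. Likewise $y_B(c)=6/5$ and $y_B(d)=1/5$.

Consider three test rankings:
$$I:v\succ a\succ c\succ d\succ b\succ\cdots,\quad J:v\succ a\succ c\succ b\succ d\succ\cdots,\quad H:v\succ c\succ a\succ b\succ d\succ\cdots.$$
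They receive only goods in $\{v,a,b,c,d\}$. The sets $\{p_1,p_2,p_3\}$ and $\{v,c,d\}$ have the same closure, and this remains true after $a$ is added to both. The analogous statements hold for $B$. By (2) and (9), each test ranking $L$ satisfies
$$y_L(a)+y_L(b)\ge\tfrac75,\quad y_L(b)\ge\tfrac15,\quad y_L(c)+y_L(d)\ge\tfrac75,\quad y_L(d)\ge\tfrac15.\tag{10}$$
The equality case of (2) gives
$$y_I(b)=y_J(d)=\tfrac15.\tag{11}$$

**(IV) Costs.** Define the positive numbers
$$\alpha_1=u_A(p_3)-u_A(a),\quad\alpha_2=u_A(a)-u_A(b),\quad\beta_1=u_B(q_3)-u_B(c),\quad\beta_2=u_B(c)-u_B(d).$$
By symmetry assume $\beta_1\le\alpha_1$.

Giving good $e$ to the test agent limits the total weight attainable by the other four agents. The table shows their loss, measured from the best case in each state.

| state | $v$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|
| 4 | $\alpha_1+\alpha_2$ | $\alpha_2$ | $0$ | $\alpha_1+\alpha_2$ | $\alpha_1+\alpha_2$ |
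| 3 | $\alpha_1$ | $0$ | $0$ | $\alpha_1$ | $\alpha_1$ |
| 2 | $0$ | $0$ | $0$ | $0$ | $0$ |
| 1 | $\beta_1$ | $\beta_1$ | $\beta_1$ | $0$ | $0$ |
| 0 | $\beta_1+\beta_2$ | $\beta_1+\beta_2$ | $\beta_1+\beta_2$ | $\beta_2$ | $0$ |

In state 4 the others receive $\{p_1,p_2,p_3,a\}$ if $e=b$, $\{p_1,p_2,p_3,b\}$ if $e=a$, and $\{p_1,p_2,a,b\}$ otherwise. In state 3 they receive $\{p_1,p_2,p_3,q_1\}$ if $e\in\{a,b\}$, and $\{p_1,p_2,a,q_1\}$ otherwise. In state 2 they can always receive $\{p_1,p_2,q_1,q_2\}$. The last two rows are symmetric to the first two.

In each state, a test ranking $L$ receives only goods that maximize the *net value*, which is $u_L(e)$ minus the table entry. Every test ranking has $v$ first, $a\succ b$ and $c\succ d$. Therefore:

- $a$ is received only in states 3 and 4, and $b$ only in state 4;
- $c$ is received only in states 0 and 1, and $d$ only in state 0.

In particular, $y_L(a)+y_L(b)\le5$ and $y_L(d)\le1$.

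**(V) The contradiction.** By (10) and $y_I(d)\le1$, we have $y_I(c)>0$. Hence $u_I(v)-u_I(c)\le\beta_1$, and so $u_I(v)-u_I(a)<\alpha_1$. Ranking $I$ therefore never receives $v$ in states 3 and 4. Thus $y_I(a)+y_I(b)=5$, and (11) gives $y_I(a)=24/5$.

Rankings $I$ and $J$ share the upper sets $\{v\}$ and $\{v,a\}$. So $y_J(a)=24/5$, and hence $y_J(b)\le1/5$. With (11) this gives $y_J(b)+y_J(d)\le2/5$. All three test rankings share the upper set $\{v,a,c\}$, so all satisfy this bound. By (10), each test ranking $L$ has
$$y_L(b)=y_L(d)=\tfrac15,\qquad y_L(a)>0,\qquad y_L(c)>0.$$

Since $y_L(a)>0$, we have $u_L(v)-u_L(a)\le\alpha_1$. So in state 4 the net value of $a$ is at least that of $v$. In that state $L$ receives $b$ with probability $1/5$, and $v$ or $a$ with probability $4/5$. Hence both $a$ and $b$ maximize the net value there. The same reasoning applies to $c$ and $d$ in state 0, and we obtain
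$$u_L(a)-u_L(b)=\alpha_2,\qquad u_L(c)-u_L(d)=\beta_2.$$
For $L=I$, the order $a\succ c\succ d\succ b$ gives $\alpha_2>\beta_2$. For $L=H$, the order $c\succ a\succ b\succ d$ gives $\beta_2>\alpha_2$. This is a contradiction. □

## 7 DESIGNING A PRIOR-FREE LOTTERY FOR UNIT DEMANDS

In this section $(E,\rho)$ is a matroid of rank $n$ and demands are unit. This includes the model of [5]. We now require efficiency only profile by profile.

Call a profile *regular* if some ranking is reported exactly once, or if all reported rankings are reported equally often.

THEOREM 7.1. *For $n$ unit-demand agents and a matroid of rank $n$, there is a mechanism that treats equals equally, is OBIC under every i.i.d. prior, and is ordinally efficient at every regular profile. For $n\le4$ every profile is regular.*

### 7.1 Inserting one agent at random

In a *serial dictatorship*, each agent in turn takes her best good outside the closure of the goods already taken. *Random priority* uses a uniformly random order of the agents. The goods available to an agent do not depend on her report, so random priority is OBIC under every prior. It is not ordinally efficient in general [5]. Randomizing the position of a single agent, however, causes no inefficiency.

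LEMMA 7.2. *Fix an order of $n-1$ agents, insert the remaining agent at a uniformly random position, and run serial dictatorship. The expected allocation is ordinally efficient. It remains so after the rows of agents with equal reports are averaged.*

(Proof) Number the ordered agents $1,\dots,n-1$, and let $g_1,\dots,g_{n-1}$ be their choices when the remaining agent is absent. Put $F_j=\mathrm{cl}(\{g_1,\dots,g_j\})$ for $0\le j<n$, and $F_n=E$. The *level* $\ell(e)$ of a good $e$ is the least $j$ with $e\in F_j$. We claim that, for every position of insertion:

- (i) exactly one good of each level $1,\dots,n$ is assigned;
- (ii) each agent receives her best good outside some $F_h$.

Suppose that the remaining agent enters after $s$ agents have chosen. She takes her best good outside $F_s$. We maintain the following invariant for $j=s,\dots,n-1$: when she and agents $1,\dots,j$ have chosen, the goods taken are one good of each level $1,\dots,j$ and one extra good $e\notin F_j$. Their closure is then $\mathrm{cl}(F_j\cup\{e\})$. The invariant holds for $j=s$. For the step to $j+1$ there are two cases.

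- If $\ell(e)>j+1$, then $g_{j+1}\notin\mathrm{cl}(F_j\cup\{e\})$ by the exchange property. Agent $j+1$ takes $g_{j+1}$, her best good outside $F_j$.
- If $\ell(e)=j+1$, then $\mathrm{cl}(F_j\cup\{e\})=F_{j+1}$. Agent $j+1$ takes her best good outside $F_{j+1}$, which becomes the extra good.

The last extra good has level $n$, and the claim follows.

Let $P$ be the expected allocation, with or without averaging. Every $Q\in\mathcal P$ satisfies
$$\sum_{i,e}\ell(e)Q_i(e)=\sum_{j=0}^{n-1}\Bigl(n-\sum_iQ_i(F_j)\Bigr)\ge\sum_{j=0}^{n-1}(n-j),$$
and by (i) equality holds for $P$. By (ii), if $P_i(e)>0$, then every good that $i$ prefers to $e$ has a lower level. An allocation $Q\ne P$ that dominates $P$ is obtained by moving probability to preferred goods within each row. It would have a strictly smaller total level, which is impossible. □

### 7.2 The mechanism

(Proof of Theorem 7.1) Regularity depends only on the multiset of reports. At profiles that are not regular, use random priority.

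Fix a regular multiset, and let $\Omega$ be the set of profiles having this multiset. Choose a reported ranking $L^*$ of least multiplicity $k$. Partition $\Omega$ into classes as follows.

- If $k=1$, the classes are the orbits under cyclic rotation of the agents' names.
- If $k>1$, all multiplicities equal $k$. The classes are then the orbits under a fixed cyclic permutation of the $n/k$ reported rankings.

In both cases every class has $n/k$ members. For given $i$ and $L$, the number of members with $L^i=L$ is the same in every class.

A *word* is a sequence that lists the multiset with one copy of $L^*$ removed. There are $|\Omega|k/n$ words and equally many classes. Fix a bijection between them. At a profile in $\Omega$, proceed as follows.

**Step 1:** Take the word assigned to the class of the profile.

**Step 2:** Insert $L^*$ at one of the $n$ positions, uniformly at random, and run serial dictatorship on the resulting sequence of rankings.

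**Step 3:** For each ranking, distribute the goods chosen for it uniformly at random among the agents who reported it, one good each.

The mechanism treats equals equally. By Lemma 7.2 it is ordinally efficient on $\Omega$.

Now fix an i.i.d. prior, and condition on the report $L$ of agent $i$ and on a regular multiset of reports. The profile is then uniform among the members of $\Omega$ with $L^i=L$. Its class is therefore uniform, and so is its word. Hence the sequence in Step 2 has the same distribution as under random priority, and agent $i$ has the same conditional expected allocation as under that mechanism.

The interim allocations of the two mechanisms thus coincide for every report, which proves OBIC. Finally, if $n\le4$ and no ranking is reported exactly once, then the reports are all equal or form two pairs. □

*Remark 7.3.* Corollary 2 of [10], in the version cited below, states that for $n\ge4$ no ordinally efficient mechanism treats equals equally and is OBIC on an open set of i.i.d. priors. Theorem 7.1 gives a counterexample for $n=4$. The proof of Lemma 1 in [10] passes from a polynomial identity in the prior to an identity at each profile. But profiles that differ by a permutation of the other agents contribute the same monomial, so only their sum is determined. That step is valid for anonymous mechanisms, and the mechanism above is not anonymous.

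*Remark 7.4.* This mechanism gives every ranking the same interim allocation as random priority. Efficiency at each profile can therefore be gained without making any agent better off in expectation. This is why Theorem 5.1 requires interim efficiency.

## 8 CONCLUDING REMARKS

We have shown the following.

1. With non-binding demands and any i.i.d. prior, OBIC is compatible with anonymity, interim envy-freeness and interim ordinal efficiency under every polymatroid (Theorem 5.1).
2. The corresponding statements are false for different priors and for unit demands (Theorems 6.1 and 6.2).
3. With unit demands and a matroid of rank $n$, one mechanism treats equals equally, is OBIC under all i.i.d. priors and is ordinally efficient at regular profiles (Theorem 7.1).

The fairness guarantees and the equal totals in Theorem 5.1(c) hold in expectation over the other agents' rankings, and are not asserted at each profile. The proof uses a fixed point and gives no polynomial-time algorithm. We do not know whether regularity can be removed from Theorem 7.1 for $n\ge5$, or whether Theorem 6.2 holds with a fixed set of goods in place of a matroid.
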